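\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{How far the phase transition of social learning collectives can be moved:\\ steady copying rules and ``fashion cycles''}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the restless bandit model of Mori, Nakayama and Hisakado, the variance per agent of the number $N_1$ of informed agents diverges when the copying probability $p$ exceeds a value $p_c$. We ask how far $p_c$ can be raised if a copier looks at $d\ge2$ informed agents and chooses among them by means of a tag with $S$ values. We work in the stationary state, with $p$ fixed, $N\to\infty$ agents and at least $\beta N$ good arms. The limiting mean performance does not depend on the rule. For steady rules, whose tag frequencies have a deterministic limit, we find the best critical point exactly. Its distance from one is of order $(2d-1)^{-S}$ for fixed $d$, so a bounded number of tags cannot remove the transition. Rules that are not steady pass this barrier. An explicit rule with two samples and cyclically competing tags has $\Var(N_1)=O(N)$ for every $p<1$ close enough to one. Twelve tags suffice if the rate $q_C$ at which arms change is at most the success probability $q_O$ of copying. If the rule may depend on $p$, a bounded number of tags therefore removes the transition altogether. For every rule, the variance per agent is at least of order $(1-p)^{-d/(d-1)}$.
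\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}

Copying is a cheap way to learn, but it ties the fortunes of the learners together. When many agents rely on one piece of information, they all fail when it goes out of date. Mori, Nakayama and Hisakado \cite{MNH} quantified this effect in a restless multi-armed bandit. An uninformed agent copies with probability $p$ and searches otherwise, with success probabilities $q_O$ and $q_I$. Their mean field analysis gives a Yule distribution for the number of agents per arm. Its second moment diverges at $p_c=q_I/(q_I+q_O)$, and so does the variance per agent of the number $N_1$ of informed agents. If $q_I<q_O$, the mean of $N_1$ in a large population keeps increasing beyond $p_c$. Good performance and fluctuations of normal size thus appear to be in conflict.

Later work on this model studied the strategic choice of the copying probability when there is one good arm \cite{NHM,NNHM}. A similar variance transition was found in birth and death processes with catastrophes \cite{Dori,Melka}. As far as we know, it has not been asked how much of the transition is due to the copier choosing her source blindly.

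Two other lines of work bear on this question. A choice between two random options greatly reduces the largest load in allocation problems \cite{Azar} and the largest degree in preferential attachment \cite{MP}. There the chooser knows the loads or degrees, whereas our agents do not know how popular an arm is. In population protocols, outdated information can be removed by counters with logarithmically many states \cite{Alistarh}. Dudek and Kosowski \cite{DK} showed that a source can be detected quickly with a constant number of states by means of an oscillator, and that some non-stationary behavior is then necessary. Our two constructions take the ideas of a counter and an oscillator from these protocols, and the second uses a heteroclinic cycle of the kind found by May and Leonard \cite{ML}. These works do not treat the sizes of copying families or the fluctuations caused by their loss.

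In this paper, a copier sees $d\ge2$ informed agents, each carrying one of $S$ tags, and must copy one of them. We consider the stationary state for fixed $p$, with $N\to\infty$ and at least $\beta N$ good arms. Theorem~\ref{thm:steady} gives the exact best critical point among rules whose tag frequencies have a deterministic limit. To keep $\Var(N_1)=O(N)$, such rules need $\log_{2d-1}\frac1{1-p}-O(1)$ tags. Theorem~\ref{thm:cycle} shows that one fixed rule with two samples achieves this for all $p$ near one. It uses twelve tags if $q_C\le q_O$, where $q_C$ is the rate at which arms change, and $O(q_C/q_O)$ tags otherwise. Theorem~\ref{thm:amp} bounds the constant in $O(N)$ from below for every rule.

Section~\ref{sec:model} defines the rules and states a criterion for linear variance. Section~\ref{sec:steady} solves the steady case. Section~\ref{sec:MF} analyzes the mean field flow of the cyclic rule, and Sec.~\ref{sec:PT} returns to the stochastic system. Section~\ref{sec:con} lists the results and some open problems. The criterion is proved in Appendix~\ref{app}.

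\section{\label{sec:model}Model}

There are $N$ agents and $M\ge\beta N$ good arms, where $\beta>0$ is fixed. An agent is \emph{informed} if she knows a good arm. In each turn one agent is drawn uniformly, and nothing changes for her if she is informed. An uninformed agent searches with probability $1-p$, and then learns a uniformly chosen good arm with probability $q_I$. With probability $p$ she tries to copy instead, which succeeds with probability $q_O$ provided that somebody is informed. An agent who becomes informed is called a \emph{recruit}.

At the end of the turn each good arm is \emph{reset} independently with probability $q_C/N$. It is replaced by a new good arm, and its holders become uninformed. A round consists of $N$ turns. We fix $p\in(0,1)$ and $q_I,q_O,q_C\in(0,1]$, and put
\[
q=q_C,\quad A=pq_O,\quad B=(1-p)q_I,\quad \lambda=A+B,\quad
\eta=\frac B\lambda,\quad w_*=\frac{\lambda}{\lambda+q}.
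\]
The parameter $\eta$ decreases with $p$, is of order $1-p$, and equals $1/2$ at $p_c$.

Under a \emph{$(d,S)$-rule}, each informed agent has a tag in $\{1,\dots,S\}$, which she keeps until her arm is reset. A successful searcher draws her tag from a distribution $\pi$. A successful copier samples $d$ informed agents uniformly and independently, and sees only their tags. By a fixed, possibly randomized, prescription she selects one of them, adopts that agent's arm, and chooses her own tag. The rule may depend on the parameters but not on $N$. If $S=1$ or $d=1$, the arms evolve exactly as in Ref.~\cite{MNH}.

Let $K_{mj}$ be the number of agents with arm $m$ and tag $j$. We write
\[
\vec K_m=(K_{mj})_j,\quad K_m=\sum_jK_{mj},\quad n=N_1=\sum_mK_m,\quad
w=\frac nN,\quad r=\frac{\lambda(N-n)}{n}.
\]
The tag frequencies form the row vector $x=\sum_m\vec K_m/n$. When $n=0$, we let $x$ be a fixed point of the simplex. The empty state can be reached from every state, so the stationary law is unique. We call a rule \emph{steady} if, under this law, $x$ converges in probability to a constant as $N\to\infty$. The original rule is steady.

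For each of the $d$ positions in the sample, take the probability that the copier selects this position and takes tag $j$, given that it holds tag $i$ and that the other tags are drawn from $x$. Let $\mu_{ij}(x)$ be $1-\eta$ times the sum of these $d$ probabilities. The matrix $\mu(x)$ is polynomial in $x$ and has row sums at most $d$. For $n\ge1$,
\begin{equation}
\Pr(\text{a recruit joins arm $m$ with tag $j$})
=\frac rN\Big[(\vec K_m\mu(x))_j+\frac{\eta n\pi_j}{M}\Big].
\label{eq:rate}
\end{equation}
The mean field flow $\varphi_t$ on the simplex is defined by
\[
\dot x=F(x)\equiv x\mu(x)+\eta\pi-x .
\]
For a smooth function $g$, put $\langle g\rangle_T=T^{-1}\int_0^Tg\circ\varphi_t\,dt$. Integration by parts shows that
\begin{equation}
u=\int_0^T\Big(1-\frac tT\Big)g\circ\varphi_t\,dt
\quad\text{satisfies}\quad \nabla u\cdot F+g=\langle g\rangle_T .
\label{eq:avg}
\end{equation}

We denote by $\LL f$ the expected change of $f$ in one turn from a given state, multiplied by $N$. In the stationary state $\E\LL f=0$. Throughout, $N$ is large, and $c,C$ are positive constants that depend neither on $N$ nor on the state.

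\begin{lemma}\label{lem:basic}
The following hold for every rule in the stationary state.
\begin{enumerate}
\item[(i)] $\E N_1=w_*N+O(1)$.
\item[(ii)] $c\,\E\sum_mK_m^2\le\Var(N_1)\le C(N+\E\sum_mK_m^2)$, where $c$ depends only on $q$.
\item[(iii)] Along any sequence with $\Var(N_1)=O(N)$, we have $w\to w_*$ and $r\to q$ in probability, and $\E(\nabla f\cdot F)(x)\to0$ for every smooth $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
The probability $P_0$ of $n=0$ obeys $P_0\le q/N+(1-B)P_0$, so $P_0=O(1/N)$. The value $n'$ after one turn has conditional mean
\[
\Big(1-\frac qN\Big)\Big[\Big(1-\frac\lambda N\Big)n+\lambda-A\mathbf 1_{n=0}\Big].
\]
Taking expectations gives (i). The variance of this expression is $(1-q/N)^2(1-\lambda/N)^2\Var(n)$ plus a bounded nonnegative term, because $\mathrm{Cov}(n,-\mathbf 1_{n=0})=P_0\E n$. The conditional variance of $n'$ is $\frac qN(1-\frac qN)\sum_mK_m^2$ plus a bounded nonnegative term. The law of total variance gives (ii).

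The limits of $w$ and $r$ in (iii) follow from (i). Let $y=wx$. For $n\ge1$ the increment of $y$ satisfies
\[
N\E\Delta y=\lambda(1-w)(F+x)-qy+O(1/N),\qquad
N\E|\Delta y|^2\le \frac CN+\frac C{N^2}\sum_mK_m^2 .
\]
Take a smooth $\psi$ that vanishes near $0$ and equals one near $w_*$. Then $\psi(w)f(x)$ is smooth in $y$. Its drift is bounded, and it differs from $q\nabla f\cdot F$ by a term that tends to zero in probability. The drift has mean zero, which proves (iii).
\end{proof}

No rule changes the limiting mean performance, and the variance is governed by the sizes of the families of agents that share an arm. Heuristically, a family that grows at the rate $aq$ and is reset at the rate $q$ has finite moments of all orders $b<1/a$. The next statement makes this precise when the growth is controlled only in a part of the simplex. We call a state \emph{$\delta$-regular} if $n\ge1/\delta$ and $\max_mK_m\le\delta N$.

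\begin{proposition}\label{prop}
Suppose that $\mu_{ij}=0$ for $i>j$. Let $V\ge0$ be a smooth function of $x$, and let $v,a,T>0$ and $b\ge2$ with $ab<1$. Assume that
\[
\nabla V\cdot F<0\ \text{ on }\{v\le V\le2v\},\qquad
\langle\mu_{jj}\rangle_T\le a\ \text{ on }\{V\le2v\}\text{ for all }j .
\]
Then there is $\delta_0>0$ with the following property. Let $\mathcal G$ be the set of $\delta_0$-regular states with $V\le v$. If $\mathcal G$ is reached from every state in at most $\tau_N\ge1$ rounds on average, then
\[
\Var(N_1)\le CN\,(1+\tau_NN^{2-b}).
\]
\end{proposition}

\section{\label{sec:steady}Exactly Solvable Case: Steady Rules}

Fix $d\ge2$ and define
\begin{equation}
W_0=1,\qquad W_j=W_{j-1}\big[2(1-\eta)W_{j-1}^{d-1}-1\big]_+ .
\label{eq:W}
\end{equation}
Each $W_j$ with $j\ge1$ is continuous and nonincreasing in $\eta$. It equals one at $\eta=0$ and zero at $\eta=1/2$. Let $\eta_S$ be the least $\eta$ with $W_S=0$. The corresponding value of $p$ is
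\[
p_c(d,S)=\frac{(1-\eta_S)q_I}{(1-\eta_S)q_I+\eta_Sq_O}.
\]

\begin{theorem}\label{thm:steady}
Let $d\ge2$ and $M\ge\beta N$. If $p\ge p_c(d,S)$, every steady $(d,S)$-rule has $\Var(N_1)/N\to\infty$. If $p<p_c(d,S)$, some steady $(d,S)$-rule has $\Var(N_1)=O(N)$. Moreover, $\eta_S(2d-1)^S$ lies between two positive constants that depend only on $d$.
\end{theorem}

For $S=1$ we have $\eta_1=1/2$, the value in Ref.~\cite{MNH}. For $d=S=2$ we have $\eta_2=(3-\sqrt5)/4$. With $q_I=0.5$ and $q_O=1$, one bit thus moves the critical point from $1/3$ to about $0.679$.

\subsection{Lower bound}

Suppose that $x\to x^*$ and that $\Var(N_1)=O(N)$ along a subsequence. We show that $\eta>\eta_S$. By Lemma~\ref{lem:basic}, $\E\sum_mK_m^2=O(N)$ and
\begin{equation}
x^*=x^*\mu(x^*)+\eta\pi .
\label{eq:fix}
\end{equation}
Let $\mu^*$ be the restriction of $\mu(x^*)$ to the support of $x^*$, and let $\rho$ be its spectral radius.

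\emph{Step 1: $\rho<1/2$.} Let $h\ge0$ be a right Perron vector of $\mu^*$ with largest entry one, extended by zero. Then $\mu(x^*)h\ge\rho h$. Let $h_0$ be its least positive entry, and put $s_m=\vec K_m\cdot h$. Fix an integer $l\ge2$. By Eq.~(\ref{eq:rate}), stationarity of $\sum_m\min(s_m,l)^2$ gives
\begin{align*}
q\,\E\sum_m\min(s_m,l)^2
&\ge\Big(1-\frac qN\Big)\E\sum_{m:\,0<s_m\le l-1}r\,(2s_m+h_0)\,\vec K_m\mu(x)h\\
&\ge q\rho\,\E\sum_{m:\,s_m\le l-1}(2s_m+h_0)s_m-o(N).
\end{align*}
The second line uses $r\to q$, $x\to x^*$, and the bound $2lN$ on the last sum. If $\rho\ge1/2$, it follows that
\[
l^2\,\E\#\{m:s_m>l-1\}\ge\frac{h_0}2\,\E\sum_{m:\,s_m\le l-1}s_m-o(N)
\ge\frac{h_0}2\Big(w_*\,x^*\cdot h-\frac C{l-1}\Big)N-o(N).
\]
Since $x^*\cdot h>0$, we get $\liminf N^{-1}\E\#\{m:K_m>l-1\}\ge c/l^2$ for all large $l$. Multiplying by $l$ and summing over $l$ contradicts $\E\sum_mK_m^2=O(N)$.

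\emph{Step 2: every set of tags contains a rare one.} Put $G(R)=R-(1-\eta)R^d$, and write $|\cdot|$ for the sum of the entries of a vector. Split the support of $x^*$ into $I$ and $J\neq\emptyset$. We claim that
\begin{equation}
x^*_j<2G(R)\quad\text{for some $j\in J$ and some $R\in[\,|x^*_J|,1]$.}
\label{eq:rare}
\end{equation}
Eliminating $x^*_I$ from Eq.~(\ref{eq:fix}) gives $x^*_J=x^*_J\tilde\mu+f$, where
\[
y=\eta\pi_I(1-\mu^*_{II})^{-1}\le x^*_I,\qquad
f=\eta\pi_J+y\mu^*_{IJ},\qquad
\tilde\mu=\mu^*_{JJ}+\mu^*_{JI}(1-\mu^*_{II})^{-1}\mu^*_{IJ}.
\]
By Step 1, the positive vector $g=\sum_{k\ge0}(2\mu^*)^k\mathbf 1$ is finite, and $\mu^*g<g/2$. In particular $\mu^*_{IJ}g_J\le(1-\mu^*_{II})g_I$, so $\tilde\mu g_J\le(\mu^*g)_J<g_J/2$. Hence $x^*_J\cdot g_J<2f\cdot g_J$, and some $j\in J$ has $x_j^*<2|f|$.

To bound $|f|$, extend $y$ by zero and draw $d$ tags from $x^*$. Mark each tag $i$ independently with probability $y_i/x^*_i$. The selected agent can be marked only if some sampled agent is marked. Therefore
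\[
|f|+|y|=\eta+|y\mu^*|\le\eta+(1-\eta)\big[1-(1-|y|)^d\big].
\]
This says that $|f|\le G(1-|y|)$, which proves Eq.~(\ref{eq:rare}).

\emph{Step 3.} Suppose that $\eta\le\eta_S$. Then $2(1-\eta)W_{k-1}^{d-1}\ge1$ for $1\le k\le S$. For $\eta<\eta_S$ this holds because $W_k>0$, and for $\eta=\eta_S$ it follows by continuity. As $d\ge2$, the function $G$ is nonincreasing on $[W_{k-1},1]$. If $|x^*_J|\ge W_{k-1}$, then by Eq.~(\ref{eq:rare}) we can remove one tag from $J$ and keep a mass larger than
\[
W_{k-1}-2G(W_{k-1})=W_k\ge0 .
\]
Starting from the whole support, we remove $S$ tags and still have positive mass. This contradiction proves the first assertion.

\subsection{A counter attains the bound}

Let $\eta>\eta_S$. At the first index $j$ with $W_j(\eta_S)=0$, we have $2(1-\eta)W_{j-1}(\eta)^{d-1}<1$. By continuity there is $a\in(0,1/2)$ for which the decreasing sequence
\[
U_0=1,\qquad U_j=\frac{U_{j-1}\,[(1-\eta)U_{j-1}^{d-1}-a]_+}{1-a}
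\]
first vanishes at an index $s\le S$.

We use the tags $1,\dots,s$. A searcher takes tag 1. A copier selects a sampled agent with the smallest tag $j$, breaking ties at random. She takes tag $j$ with probability $\alpha_j$ and tag $j+1$ otherwise, where $\alpha_s=1$ and
\[
\alpha_j=\frac{a\,(U_{j-1}-U_j)}{(1-\eta)(U_{j-1}^d-U_j^d)}\le\frac{a}{(1-\eta)U_{j-1}^{d-1}}<1\qquad(j<s).
\]
The tails $R_j=\sum_{i>j}x_i$, with $R_0=1$, obey
\[
\dot R_j=(1-\eta)\big[\alpha_jR_j^d+(1-\alpha_j)R_{j-1}^d\big]-R_j\qquad(1\le j<s).
\]
One rest point is $R_j=U_j$, which we call $x^*$. It is the only one. Indeed, for $R_{j-1}>0$ the right-hand side is convex in $R_j$, positive at $0$ and negative at $1$.

The system is cooperative, so every solution lies between those started with all tails $0$ and with all tails $1$. These two are monotone in time and converge to the rest point. Thus $\varphi_t\to x^*$ uniformly. At $x^*$ we have $\mu_{jj}=a$ for $j<s$, and $\mu_{ss}=(1-\eta)U_{s-1}^{d-1}\le a$. Proposition~\ref{prop} therefore applies with $V\equiv0$, $b=2$, and a slightly larger $a$.

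It remains to bound $\tau_N$. At most $4/\delta_0$ arms have $K_m>\delta_0N/4$. With probability at least $c$, all of them are reset within $\lfloor\delta_0N/4\rfloor$ turns, and at the end of these turns $\max_mK_m\le\delta_0N/2$. If then $n<1/\delta_0$, a bounded run of successful searches with no reset of a known arm leads into $\mathcal G$. This also has probability at least $c$. Hence $\tau_N=O(1)$ and $\Var(N_1)=O(N)$.

The rule is steady. For $g=\|x-x^*\|^2$, Eq.~(\ref{eq:avg}) and Lemma~\ref{lem:basic}(iii) give $\E g-\E\langle g\rangle_T\to0$, and $\langle g\rangle_T\to0$ uniformly as $T\to\infty$.

\subsection{Dependence on the number of tags}

Put $y_j=1-W_j$. Equation~(\ref{eq:W}) gives $y_j\le2\eta+(2d-1)y_{j-1}$, and so $\eta_S\ge c(2d-1)^{-S}$.

Conversely, let $\eta<\eta_S$. Then $y_1=2\eta$, and $y_j\le y_*\equiv1-2^{-1/(d-1)}$ for $j<S$. Also $y_j\ge g(y_{j-1})$ for $j\le S$, where $g(y)=2-y-2(1-y)^d$. This function is concave, with $g(0)=0$, $g'(0)=2d-1$ and $g(y_*)=1$. On $[0,y_*]$ we thus have $g(y)\ge y/y_*$ and $g(y)\ge(2d-1)ye^{-Cy}$. The first bound gives $\sum_{j<S}y_j\le C$. The second then gives $1\ge y_S\ge c\eta(2d-1)^S$. This completes the proof of Theorem~\ref{thm:steady}.

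\section{\label{sec:MF}Mean Field Analysis of the Cyclic Rule}

The \emph{cyclic rule} uses $d=2$ and $L+1$ tags, namely the colors $i\in\mathbb Z/L\mathbb Z$ and a blank. A searcher takes a uniformly random color. A copier acts as follows.
\begin{center}
\begin{tabular}{l|l|l}
Sampled tags & Agent copied & New tag\\ \hline
two equal tags & either, at random & that tag\\
colors $i$ and $i+1$ & the holder of $i+1$ & $i+1$\\
color $i$ and blank & the holder of $i$ & $i$\\
any other two colors & either, at random & blank
\end{tabular}
\end{center}
The rule contains none of the parameters of the model. If the blank is listed last, $\mu$ is triangular.

The idea is that each color stays in fashion for a time close to $\ln(1/\eta)$, until its successor takes over. A family of color $i$ grows at rate 2 while $i-1$ is in fashion, at rate 1 while $i$ is in fashion, and hardly at all otherwise. Its mean growth rate is about $3/L$, compared with $1-\eta$ in the original model.

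Let $z$ be the frequency of the blank, and define
\[
\nu_i=1-z-x_{i-1}-x_i-x_{i+1},\qquad \kappa=\sum_ix_i\nu_i,\qquad V=\kappa+z^2 .
\]
Thus $\kappa$ is the probability of the last row of the table. The diagonal entry of $\mu$ for the blank is $(1-\eta)z$, and
\begin{equation}
\mu_{ii}=(1-\eta)(x_i+2x_{i-1}+2z),\qquad
\dot x_i=(\mu_{ii}-1)x_i+\frac\eta L,\qquad
\dot z=(1-\eta)(\kappa+z^2)-z .
\label{eq:ode}
\end{equation}
The flow has a rest point, so it does not cycle from every initial condition. We therefore also show that families grow fast away from the cycle.

\begin{lemma}\label{lem:ode}
Let $L\ge7$ and $\epsilon>0$. There are $v,\eta_0>0$ such that the following hold for $0<\eta<\eta_0$.
\begin{enumerate}
\item[(a)] $\nabla V\cdot F<0$ on $\{v\le V\le2v\}$.
\item[(b)] For some $T$, $\langle\mu_{jj}\rangle_T\le3/L+\epsilon$ on $\{V\le2v\}$ for every tag $j$.
\item[(c)] For some smooth $u$, $\nabla u\cdot F+\mu_{11}\ge2/3-\epsilon$ on $\{V\ge v\}$.
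\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to obtain errors $O(\epsilon)$ for small $\epsilon$. We choose $v$ small in terms of $\epsilon$, and then $\eta_0$ small in terms of both.

(a) At $\eta=0$ we have $\dot x_i=x_i(z-\nu_i+x_{i-1}-x_{i+1})$ and $\dot\kappa=2\sum_i\nu_i\dot x_i$. The antisymmetric part is the Volterra lattice \cite{KvM}, and it conserves $\kappa$:
\[
\sum_ix_i\nu_i(x_{i-1}-x_{i+1})=\sum_ix_ix_{i+1}(x_{i-1}-x_{i+2})=0 .
\]
Hence, at $\eta=0$,
\begin{equation}
\dot\kappa=2z\kappa-2\sum_ix_i\nu_i^2,\qquad \dot z=\kappa-z(1-z).
\label{eq:kappa}
\end{equation}
Some pair of distinct, non-neighboring colors has $x_ix_j\ge\kappa/L^2$. So $\sum_kx_k\nu_k^2\ge x_ix_j(x_i+x_j)\ge2\kappa^{3/2}/L^3$. With $4z\kappa\le z^2+4\kappa^2$ we obtain
\[
\dot V\le4\kappa^2-4L^{-3}\kappa^{3/2}-z^2(1-2z).
\]
This is negative for small $V>0$. Compactness gives (a) for small $\eta$, and so $\{V\le2v\}$ is forward invariant.

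(b) The set $\{V=0\}$ is the closed polygon through the pure states of the colors $1,\dots,L$. At $\eta=0$ the flow on its edge from $i$ to $i+1$ is $\dot x_{i+1}=x_ix_{i+1}$. Let $\mathcal B_i=\{x_i\ge1-\epsilon\}$. Inside $\mathcal B_i$,
\[
2-3\epsilon\le\mu_{i+1,i+1}\le2,\qquad \mu_{ii}\le1+\epsilon,\qquad
\mu_{kk}\le2\epsilon\ \text{ for the other colors}.
\]
Below, $C_\epsilon$ does not depend on $v$ or $\eta$, and $\ell=\ln(1/\eta)$. In $\mathcal B_i$ we have $\dot x_{i+1}\ge(1-3\epsilon)x_{i+1}+\eta/L$. Every visit to $\mathcal B_i$ therefore lasts at most $\ell/(1-3\epsilon)+C_\epsilon$.

For small $v$ and $\eta$, a trajectory in $\{V\le2v\}$ is close to the polygon, and it is close to the flow on the polygon over bounded times. It thus visits the sets $\mathcal B_i$ in cyclic order, with transit times at most $C_\epsilon$. It enters $\mathcal B_i$ with $x_{i-1}\ge\epsilon/2$ and leaves it with $x_{i+1}\ge\epsilon/2$.

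Let $t_1,t_2,\dots$ be the durations of the complete visits. Suppose that visit $k$ is to $\mathcal B_i$ and begins with $x_{i+1}=y$. Since $\dot x_{i+1}\le x_{i+1}+\eta$,
\[
t_k\ge-\ln(y+\eta)-C_\epsilon .
\]
We have two bounds on $y$. First, $y\le4v/\epsilon$, because $x_{i-1}x_{i+1}\le\kappa\le2v$. Second, $\dot x_{i+1}\le-(1-2\epsilon)x_{i+1}+\eta$ during the two preceding visits, so for $k\ge3$
\[
y\le C_\epsilon\big(\eta+e^{-(1-2\epsilon)(t_{k-1}+t_{k-2})}\big).
\]
For small $v$ and $\eta$, the first bound makes all $t_k$ large compared with $C_\epsilon$. The second then gives
\[
t_k\ge\min\big\{\ell-C_\epsilon,\ \tfrac32\min(t_{k-1},t_{k-2})\big\}.
\]
After a time that is bounded uniformly in the initial point, every visit lasts at least $\ell-C_\epsilon$. From then on, the average of $\mu_{ii}$ over a full circuit is at most
\[
\frac{(3+2L\epsilon)\,\ell/(1-3\epsilon)+C_\epsilon}{L(\ell-C_\epsilon)}=\frac3L+O(\epsilon)
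\]
for small $\eta$. The entry for the blank is at most $\sqrt{2v}$. This proves (b) for large $T$.

(c) Since $\kappa\le(1-z)^2$, Eq.~(\ref{eq:ode}) gives $\dot z\le-\eta/2$ for $z\ge1/2$. Thus $\{z\le3/4\}$ is forward invariant for $\eta\ge0$, and it is reached in bounded time for $\eta>0$. On this set put $\hat\kappa=\kappa/(1-z)^2$. At $\eta=0$, Eq.~(\ref{eq:kappa}) becomes
\[
\frac{d\hat\kappa}{dt}=-\frac{2}{(1-z)^2}\sum_ix_i\big(\nu_i-(1-z)\hat\kappa\big)^2,\qquad
\dot z=(1-z)\big((1-z)\hat\kappa-z\big).
\]

We claim that the first derivative is negative when $0<\hat\kappa<1/2$. If it vanished, every color $i$ that is present would have $\nu_i=(1-z)\hat\kappa$. The triple $\{i-1,i,i+1\}$ would then carry more than half of the colored mass. So the triples of any two present colors would share a present color. As $\kappa>0$, two colors $i$ and $i+2$ are present, and hence so is $i+1$. For $L\ge7$, no further color is within distance two of both $i$ and $i+2$. Then $\nu_{i+1}=0$, a contradiction.

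Consequently, at $\eta=0$, $\hat\kappa$ decreases to a limit that is either $0$ or at least $1/2$. In the first case $V\to0$. In the second case $z$ tends to a limit of at least $1/3$. Take a smooth $\psi\ge0$ with $\psi(0)=1$ and $\psi=0$ on $[v,\infty)$, and put
\[
g=2(1-\eta)z+\psi(V).
\]
At $\eta=0$ we have $\liminf g\ge2/3$ along every trajectory in $\{z\le3/4\}$. So each point of this set has a time $T\ge1$ with $\langle g\rangle_T>2/3-\epsilon$. By compactness, finitely many times serve all the points, and they still do so for small $\eta>0$.

For such $\eta$, every trajectory consists of a bounded initial piece followed by pieces of bounded length on which $g$ averages more than $2/3-\epsilon$. Hence $\langle g\rangle_T\ge2/3-2\epsilon$ on the whole simplex for a large $T$. On $\{V\ge v\}$ we have $g\le\mu_{11}$, so Eq.~(\ref{eq:avg}) supplies $u$.
\end{proof}

\section{\label{sec:PT}Phase Transition and Fashion Cycles}

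\begin{theorem}\label{thm:cycle}
Let $M\ge\beta N$ and $L>\frac{15}2+3\max(1,q_C/q_O)$. There is $p_0<1$ such that the cyclic rule has $\Var(N_1)=O(N)$ for each fixed $p\in(p_0,1)$. In particular, twelve tags suffice if $q_C\le q_O$.
\end{theorem}

\begin{proof}
Take $\epsilon$ small and $\eta<\eta_0$. By Lemma~\ref{lem:ode}(a,b), Proposition~\ref{prop} applies with any $b\in[2,(3/L+\epsilon)^{-1})$. We bound $\tau_N$ by showing that, away from the cycle, a large family appears and restarts the system.

\emph{A large family appears.} Choose $\theta$ and $\sigma$ with $1<\sigma<\theta(2/3-\epsilon)$. With $u$ from Lemma~\ref{lem:ode}(c), put
\[
Y=e^{\theta u(x)}w^{-\sigma}\sum_m(K_{m1}/N)^\theta ,
\]
and $Y=0$ if $n=0$. This function is bounded, since $\sigma<\theta$. Fix a sufficiently small $\delta\le\delta_0$. In $\delta$-regular states with $V>v$, the coefficient $D$ in Lemma~\ref{lem:drift} of the Appendix is at least $c(1+r)$. That lemma gives $\LL Y\ge c(1-w)N^{1-\theta}$. Also $\LL w\le(\lambda+q)(1-w)-q$. For a small $c'>0$, therefore,
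\[
\LL\big(Y-c'N^{1-\theta}w\big)\ge c'qN^{1-\theta}.
\]
By optional stopping, the system leaves this set of states within $CN^{\theta-1}$ rounds on average. At that moment it is in $\mathcal G$, or $n<1/\delta$, or some arm has $K_m>\delta N$.

\emph{The case $n<1/\delta$.} For any fixed $k$, with probability at least $c$ the next $k$ turns produce $k$ searchers of color 1 and no reset of a known arm. If $k$ is large enough, the resulting state is in $\mathcal G$.

\emph{The case $K_m>\delta N$.} Condition on arm $m$ not being reset for a given number of rounds. This only suppresses its resets. If $K_m\ge\alpha N$, a recruit joins $m$ with probability at least $(1-\eta)\alpha^2$, since she does so whenever both sampled agents know $m$. Write this bound as $1-\omega^2$ with $0<\omega<1$. The function $f=\omega(N-n)+(n-K_m)$ then satisfies
\[
\LL f\le-\lambda(\omega-\omega^2)(N-n)-q(1-\omega)(n-K_m)
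\le-(1-\omega)\min(\lambda,q)\,f .
\]
After $t$ rounds, $\E(N-K_m)\le(N/\omega)e^{-(1-\omega)\min(\lambda,q)t}$.

We apply this twice, with Markov's inequality. Taking $\alpha=\delta$, we have $K_m\ge(1-\eta)N$ after $C$ rounds with probability at least $1/2$. Taking $\alpha=1-\eta$, we have $\omega\le\sqrt{3\eta}$. So with probability at least $1/2$ we have $K_m=N$ after a further $(\chi/q)\ln N+C$ rounds, where
\[
\chi=\frac{\max(1,q/\lambda)}{1-\sqrt{3\eta}} .
\]
The arm survives both periods with probability at least $cN^{-\chi}$. With probability at least $c$ it is then reset within one round. This gives $n=0$, which is the previous case.

\emph{Conclusion.} Each attempt takes at most $CN^{\theta-1}$ rounds on average and reaches $\mathcal G$ with probability at least $cN^{-\chi}$. Hence $\tau_N\le CN^{\theta-1+\chi}$. By taking $\epsilon$ and then $1-p$ small, we can bring $\theta$, $\chi$ and $b$ arbitrarily close to $3/2$, $\max(1,q_C/q_O)$ and $L/3$, respectively. The assumption on $L$ then gives $\theta-1+\chi<b-2$, and Proposition~\ref{prop} completes the proof.
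\end{proof}

Choose $S_*\ge L+1$ with $p_c(2,S_*)>p_0$. We use the counter for $p\le p_0$ and the cyclic rule for $p>p_0$. Then \emph{for every $p\in(0,1)$, some $(2,S_*)$-rule has $\Var(N_1)=O(N)$}. Two samples are necessary for this, because $d=1$ is the original model. Theorem~\ref{thm:steady} also shows that the cyclic rule is not steady for $p$ near one.

The constant in $O(N)$ cannot be uniform in $p$.

\begin{theorem}\label{thm:amp}
Let $d\ge2$ and $M\ge\beta N$. Every $(d,S)$-rule, steady or not, has
\[
\liminf_{N\to\infty}\Var(N_1)/N\ge c\,(1-p)^{-d/(d-1)},
\]
where $c$ depends only on $d,\beta,q_I,q_O,q_C$.
\end{theorem}

\begin{proof}
We may assume that the lower limit is finite. Take a subsequence that attains it and along which $N^{-1}\E\#\{m:K_m\ge k\}$ has a limit $\bar m_k$ for each $k\ge1$. In the stationary state, resets of arms with more than $k$ agents balance recruitments to arms with exactly $k$ agents. By Eq.~(\ref{eq:rate}) and $r\to q$,
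\[
q\bar m_1\le B\le\eta,\qquad \bar m_{k+1}\le(dk+1/\beta)(\bar m_k-\bar m_{k+1}).
\]
Hence $\bar m_k\le C\eta k^{-1/d}$. It follows that $\sum_{k\le l}\bar m_k\le w_*/2$ for $l=\lfloor c\eta^{-d/(d-1)}\rfloor$. Since $\E n/N\to w_*$,
\[
\E\sum_mK_m^2\ge(l+1)\,\E\sum_m(K_m-l)_+\ge(l+1)\big(w_*/2-o(1)\big)N .
\]
Lemma~\ref{lem:basic}(ii) gives the claim.
\end{proof}

\section{\label{sec:con}Conclusions}

We let the copiers in the model of Ref.~\cite{MNH} choose among $d\ge2$ tagged agents. For fixed $p$ and $N\to\infty$ with $M\ge\beta N$, the stationary state has the following properties.
\begin{enumerate}
\item Steady rules: The best critical point is exactly $p_c(d,S)$, and a randomized counter attains it. For fixed $d$, its distance from one is of order $(2d-1)^{-S}$.
\item Cyclic rule: Two samples and a fixed number of tags, twelve if $q_C\le q_O$, give linear variance for all $p$ near one. Together with the counter, this covers every $p<1$ with a bounded number of tags.
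\item All rules: The limiting mean performance is that of the original model. The variance per agent is at least of order $(1-p)^{-d/(d-1)}$.
\end{enumerate}

Three problems remain. The first is the least number of tags that works for all $p$ near one. The value twelve comes from our estimate of $\tau_N$, while the condition $3/L<1/2$ suggests that eight may be enough. The second is whether a bounded number of tags can attain the exponent $d/(d-1)$. The third is the joint limit $p\to1$, $N\to\infty$. Our results do not concern the echo chamber that arises as $p\to1$ at fixed $N$.

\appendix

\section{\label{app}Proof of the Variance Criterion}

\subsection{One turn}

Here expectations refer to one turn from a given state with $n\ge4$. Put $H=\sum_m(K_m/n)^2$, so that $1/n\le H\le\max_mK_m/n$. Since $1/w=1+r/\lambda$, a $\delta$-regular state has
\begin{equation}
H\le\delta/w,\qquad r/n+H^{1/2}\le C\delta^{1/2}(1+r).
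\label{eq:reg}
\end{equation}

Let $n\zeta$ be the number of recruits in the turn, which is zero or one, plus the sum of $K_m$ over the arms that are reset. Rosenthal's inequality \cite{Ros} states that $\E(\sum X_m)^l\le C_l[\sum\E X_m^l+(\sum\E X_m)^l]$ for independent $X_m\ge0$ and $l\ge1$. For $l\ge2$ it gives
\begin{equation}
N\E\zeta^l\le C(rn^{1-l}+H^{l/2}),\qquad N\Pr(\zeta>1/2)\le CH^{l/2}.
\label{eq:zeta}
\end{equation}
Put $\xi=(\Delta(nx)-x\Delta n)/n$. Both $\xi$ and $\Delta n/n$ are $O(\zeta)$, and
\begin{equation}
\Delta x=\xi+O(\zeta^2),\qquad N\E\xi=rF+O(r/N),\qquad
N\E\frac{\Delta n}n=r-q+O(r/N).
\label{eq:lin}
\end{equation}

\begin{lemma}\label{lem:drift}
Suppose that $\mu$ is triangular as in Proposition~\ref{prop}. Fix a tag $j$, a smooth $u$, and numbers $b>1$ and $0<\sigma<b$. Put
\[
Z=e^{bu(x)}w^{-\sigma}\sum_m(K_{mj}/N)^b,\qquad
D=br(\nabla u\cdot F+\mu_{jj})-\sigma(r-q)-q,
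\]
with $Z=0$ if $n=0$. For every $\epsilon>0$ there is $\delta>0$ such that, in all $\delta$-regular states,
\begin{align*}
\LL Z&\ge[D-\epsilon(1+r)]Z+c\pi_j(1-w)N^{1-b},\\
\LL Z&\le[D+\epsilon(1+r)]Z+C_\epsilon\frac{r}{w^{\sigma}N^b}\Big(n+\sum_m\sum_{i<j}K_{mi}^b\Big)+CH^b .
\end{align*}
\end{lemma}

\begin{proof}
Write $Z=PQ$ with $P=e^{bu}w^{-\sigma}$, and put $\Xi=b\nabla u\cdot\xi-\sigma\Delta n/n$. Primes denote values after the turn. For large $C$,
\[
PQ'(1+\Xi-C\zeta^2)\le Z'\le PQ'(1+\Xi+C\zeta^2)+C\mathbf 1_{\zeta>1/2}.
\]
For $\zeta\le1/2$ this is Taylor's formula. For $\zeta>1/2$ it follows from $0\le Z'\le C$.

Let $\Gamma$ be $N$ times the mean increase of $Q$ caused by the agent's move. By Eq.~(\ref{eq:rate}),
\[
\Gamma=\frac r{N^b}\sum_m\Big[(\vec K_m\mu)_j+\frac{\eta n\pi_j}M\Big]\big[(K_{mj}+1)^b-K_{mj}^b\big].
\]
We have $N\E\Delta Q=(1-q/N)\Gamma-qQ$. Given the agent's move, $\zeta$ has mean at most $2/n$. Given that arm $m$ is reset, it has mean at most $(K_m+2)/n\le3H^{1/2}$. Therefore $N\E(|\Delta Q|\zeta)\le C(\Gamma/n+QH^{1/2})$. With Eqs.~(\ref{eq:zeta}) and (\ref{eq:lin}) we get
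\[
\LL Z=\big[br\nabla u\cdot F-\sigma(r-q)-q+O(r/n+H^{1/2})\big]Z+(1+O(1/n))P\Gamma+R,
\]
where $0\le R\le CH^b$.

The inequalities $(k+1)^b-k^b\ge bk^{b-1}$ and $(k+1)^b-k^b\ge1$ give
\[
\Gamma\ge br\mu_{jj}Q+\eta\pi_j\lambda(1-w)N^{1-b}.
\]
For the other direction we use $n/M\le1/\beta$ and, for integers $k,l\ge0$,
\[
(k+1)^b-k^b\le(b+\epsilon)k^{b-1}+C_\epsilon,\quad
lk^{b-1}\le\epsilon k^b+C_\epsilon l^b,\quad
k^{b-1}\le\epsilon k^b+C_\epsilon k .
\]
They give $\Gamma\le r(b\mu_{jj}+C\epsilon)Q+C_\epsilon rN^{-b}(n+\sum_m\sum_{i<j}K_{mi}^b)$. Equation~(\ref{eq:reg}) completes the proof, after rescaling $\epsilon$.
\end{proof}

\subsection{A Lyapunov function}

Assume the hypotheses of Proposition~\ref{prop}, and put $s=(V-v)_+$. We consider $\delta$-regular states with $s\le s_0$, where $\delta$ and $s_0\le v$ are small. The constants below stay fixed as $\delta$ decreases. The Lyapunov function has three terms.

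\emph{Family sizes.} By Eq.~(\ref{eq:avg}) there are smooth $u_j$ with $\nabla u_j\cdot F+\mu_{jj}\le a$ on $\{V\le2v\}$. Put
\[
Z_\sigma=\sum_jc_j\,e^{bu_j(x)}w^{-\sigma}\sum_m(K_{mj}/N)^b .
\]
Given $\epsilon$, let $c_1,c_2,\dots>0$ decrease so quickly that the terms with $i<j$ in Lemma~\ref{lem:drift} add up to at most $\epsilon rZ_\sigma$. Then
\[
\LL Z_\sigma\le\big[(ab-\sigma)r+(\sigma-1)q+2\epsilon(1+r)\big]Z_\sigma+Crn^{1-b}+CH^b .
\]
We use $\sigma_1\in(ab,1)$ and $\sigma_2=b-1/2$, with $\epsilon$ small. For $\sigma_1$ the bracket is at most $-c(1+r)$. For $\sigma_2$ the same holds when $w$ is below a positive constant. For all other $w$, the rate $r$ is bounded and $Z_{\sigma_2}\le CZ_{\sigma_1}$. Hence, for a large $C_1$, the function $Z=C_1Z_{\sigma_1}+Z_{\sigma_2}$ satisfies
\begin{equation}
\LL Z\le-c(1+r)Z+Crn^{1-b}+CH^b .
\label{eq:Z}
\end{equation}
Up to constant factors, $Z$ equals $w^{1/2}\sum_m(K_m/n)^b$. Jensen's inequality gives $H^{b-1}\le\sum_m(K_m/n)^b$, and $H\le(\delta/w)^{1/2}$. Therefore
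\begin{equation}
H^b\le C\delta^{1/2}(1+r)Z .
\label{eq:Hb}
\end{equation}
In every state, regular or not,
\begin{equation}
c\sum_m(K_m/N)^b\le Z\le C\big(\max_mK_m/N\big)^{1/2}.
\label{eq:Zsize}
\end{equation}

\emph{Tag frequencies.} Put $\Lambda=(1+w)s^{2b}$. Its Taylor remainder in one turn is $O(s^{2b-2}\zeta^2+\zeta^{2b})$. Since $\nabla V\cdot F\le-c$ where $0<s\le s_0$,
\[
\LL\Lambda\le w(r-q)s^{2b}-crs^{2b-1}+Cs^{2b-2}(r/n+H)+C(rn^{-b}+H^b).
\]
For small $s_0$ the first two terms sum to at most $-(r+qw)s^{2b}\le-c(1+r)s^{2b}$. Young's inequality then gives
\begin{equation}
\LL\Lambda\le C(rn^{-b}+H^b).
\label{eq:Lam}
\end{equation}

\emph{Small populations.} Put $\Theta=\max(n,1)^{1-b}$. By Eqs.~(\ref{eq:zeta}) and (\ref{eq:lin}),
\begin{equation}
\LL\Theta\le\big[(b-1)(q-r)+C(r/n+H)\big]n^{1-b}+CH^b
\le-crn^{1-b}+CN^{1-b}+CH^b .
\label{eq:The}
\end{equation}
The last step uses that $n\ge cN$ whenever $r$ is bounded.

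Now let $\Phi=Z+\Lambda+C_2\Theta$, with $C_2$ large enough to cancel the terms $rn^{1-b}$ and $rn^{-b}$. Add Eqs.~(\ref{eq:Z}), (\ref{eq:Lam}) and (\ref{eq:The}) with these weights. Fix $\delta$ so small that Eq.~(\ref{eq:Hb}) absorbs the terms $H^b$. We obtain
\begin{equation}
\LL\Phi\le-cZ+CN^{1-b}
\label{eq:Phi}
\end{equation}
in all $\delta$-regular states with $s\le s_0$.

\subsection{The stationary state}

By Eq.~(\ref{eq:Zsize}) there is $\vartheta>0$ such that every state with $\Phi<\vartheta$ is $\delta$-regular and has $s\le s_0$. By the same equation we can choose $\delta_0$ so that $\Phi\le\vartheta/2$ on $\mathcal G$. Put $\hat\Phi=\min(\Phi,\vartheta)$. Equation~(\ref{eq:Phi}) implies, in every state,
\[
\LL\hat\Phi\le-cZ\mathbf 1_{\Phi<\vartheta}+CN^{1-b}.
\]
Taking the stationary expectation gives $\E(Z\mathbf 1_{\Phi<\vartheta})\le CN^{1-b}$.

With time measured in rounds, $\hat\Phi(t)-CN^{1-b}t$ is a supermartingale. Let $t=\lceil2\tau_N\rceil$. From any state, $\E\hat\Phi(t)\le\hat\Phi(0)+CN^{1-b}t$. The set $\mathcal G$ is reached by time $t$ with probability at least $1/2$. So from a state with $\Phi\ge\vartheta$, optional stopping gives the stronger bound
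\[
\E\hat\Phi(t)\le\hat\Phi(0)-\vartheta/4+CN^{1-b}t .
\]
Averaging over the stationary law, we get $\Pr(\Phi\ge\vartheta)\le C\tau_NN^{1-b}$. Finally, $K_m^2\le K_m^b$ and Eq.~(\ref{eq:Zsize}) give
\[
\E\sum_mK_m^2\le CN^b\,\E(Z\mathbf 1_{\Phi<\vartheta})+N^2\Pr(\Phi\ge\vartheta)
\le CN(1+\tau_NN^{2-b}).
\]
Together with Lemma~\ref{lem:basic}(ii), this proves Proposition~\ref{prop}.

\begin{thebibliography}{99}
\bibitem{MNH} S. Mori, K. Nakayama, and M. Hisakado, Phys. Rev. E \textbf{94}, 052301 (2016); arXiv:1607.01944.
\bibitem{NHM} K. Nakayama, M. Hisakado, and S. Mori, Sci. Rep. \textbf{7}, 1937 (2017).
\bibitem{NNHM} K. Nakayama, R. Nakamura, M. Hisakado, and S. Mori, arXiv:2001.06244 (2020).
\bibitem{Dori} N. Dori, H. Behar, H. Brot, and Y. Louzoun, Phys. Rev. E \textbf{98}, 012416 (2018).
\bibitem{Melka} A. Melka, N. Dori, and Y. Louzoun, arXiv:2001.03926 (2020).
\bibitem{Azar} Y. Azar, A. Z. Broder, A. R. Karlin, and E. Upfal, SIAM J. Comput. \textbf{29}, 180 (1999).
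\bibitem{MP} Y. Malyshkin and E. Paquette, arXiv:1311.1091 (2013).
\bibitem{Alistarh} D. Alistarh, B. Dudek, A. Kosowski, D. Soloveichik, and P. Uzna\'nski, ``Robust detection in leak-prone population protocols,'' in \emph{DNA Computing and Molecular Programming} (2017).
\bibitem{DK} B. Dudek and A. Kosowski, ``Universal protocols for information dissemination using emergent signals,'' arXiv:1705.09798 (2017).
\bibitem{ML} R. M. May and W. J. Leonard, SIAM J. Appl. Math. \textbf{29}, 243 (1975).
\bibitem{KvM} M. Kac and P. van Moerbeke, Adv. Math. \textbf{16}, 160 (1975).
\bibitem{Ros} H. P. Rosenthal, Israel J. Math. \textbf{8}, 273 (1970).
\end{thebibliography}

\end{document}
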